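\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled,noend,noline,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\textsf{SKETCH-SULQ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\dv}{div}

\title{Near-Optimal Differentially-Private Principal Components\\ for Arbitrary Data with Decaying Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
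Principal components analysis (PCA) is applied to data whose eigenvalues decay, but the worst-case cost of making it differentially private is governed by the ambient dimension $d$. We determine how much the decay helps. For every number $k\le d/2$ of components, and every sequence of upper bounds on the eigenvalues that are at least inverse polynomial, we find the minimax loss in captured variance under $(\eps,\delta)$-differential privacy, up to logarithmic factors. We assume no distribution on the data, no eigengap, and no knowledge of the eigenvectors. A single polynomial-time release attains all of these rates at once, and also estimates the second moment matrix near-optimally in every unitarily invariant norm. If the $j$-th eigenvalue is at most $j^{-a}$, the sample complexity scales as $d^{1/(a+1)}$ rather than $\sqrt d$. If the data are very close to an unknown $m$-dimensional subspace, it scales as $\min\{m\sqrt k,\,k\sqrt d\}$.
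\end{abstract}

\section{Introduction}

Principal components analysis summarizes a data set in $\R^d$ by the $k$-dimensional subspace that captures the most variance. The summary is useful because the eigenvalues of the second moment matrix usually decay, so that a few directions account for most of the data. In the absence of privacy constraints, the same decay makes the problem statistically easy: for Gaussian data the number of samples needed depends on the spectrum and not on $d$ \citep{KL17}.

When each data point belongs to an individual, one would like the published subspace to be differentially private \citep{DMNS06}. \citet{CSS13} showed that under pure differential privacy the sample complexity of the top component is linear in $d$. They raised the problems of treating general $k$ and of choosing $k$ privately. They also pointed out that their bound involves the extrinsic dimension, where an analyst would hope for the intrinsic one, and attributed this to the lack of assumptions on the data. Under pure privacy, eigenvalue decay cannot remove this dependence, since their hard data sets have rank at most two.

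Under $(\eps,\delta)$-differential privacy two extremes are understood. \citet{DTTZ14} showed that with $n$ points in the unit ball, adding Gaussian noise to the second moment matrix loses about $k\sqrt d/(n\eps)$ of variance, and that about $k\sqrt d$ points are necessary in the worst case. At the other extreme, the dependence on $d$ disappears if the spectrum drops by a factor polynomial in $d$ immediately after the $k$-th eigenvalue \citep{SS21,Tsf24}. A spectrum that decays gradually, such as a power law, belongs to neither case. To our knowledge, no distribution-free guarantee for such spectra was nontrivial with $n\ll\sqrt d$.

In this paper we characterize the range between these extremes. Given bounds $b_1\ge\dots\ge b_d$ on the eigenvalues, we define explicit numbers $\psi_1\ge\dots\ge\psi_d$ and show that the minimax loss for $k$ components is $\psi_1+\dots+\psi_k$, up to logarithmic factors. Our algorithm, \alg, is told neither $b$ nor $k$. It releases one matrix that is near-optimal for all of them, so $k$ may be chosen afterwards at no cost in privacy. Two cases illustrate the answer.
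\begin{itemize}
\item If $b_j=j^{-a}$ with $a>1$, then for fixed $k$ and fixed accuracy the sample complexity is $\tilde\Theta(d^{1/(a+1)}/\eps)$. Every data set satisfies the bound with $a=1$, so any faster polynomial decay gives a polynomial saving.
\item If the eigenvalues after the $m$-th are only polynomially small, the sample complexity for loss $\alpha$ is $\tilde\Theta(\min\{m\sqrt k,k\sqrt d\}/(\alpha\eps))$. Were the $m$-dimensional subspace public, $\tilde O(k\sqrt m/(\alpha\eps))$ points would suffice.
\end{itemize}

The algorithm adds noise whose covariance follows that of the data. Such noise protects only points of small leverage, and an arbitrary data set may contain many points of large leverage. We lower their weights using a short sequence of private sketches of the inverse covariance. The lower bound places a ladder of geometrically decreasing eigenvalues below the top components. A private estimate must contain some noise in the directions of the first rung. We show that this noise cannot shrink from one rung to the next, and so it must fill all $d$ dimensions.

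Our results have three limitations. The logarithmic factors are large and we have not optimized them. Those in the lower bound involve $\log(1/b_d)$, so we claim no optimality for classes of exactly low rank. Finally, optimality is over classes defined by upper bounds on the eigenvalues; further structure, such as an eigengap or incoherence, can allow smaller loss.

\subsection*{Related Work}

Input perturbation for PCA goes back to the \textsf{SULQ} framework of \citet{BDMN05}. It was analyzed by \citet{CSS13} and, sharply, by \citet{DTTZ14}. \citet{KT13} treat general $k$ under pure privacy. The covariance estimators of \citet{ADKMV19} and \citet{DLY22} benefit from small eigenvalues, but their guarantees still require $n\gtrsim\sqrt d/\eps$. Another line of work exploits incoherence of the singular vectors \citep{HR12,HP14}, most recently with privacy for whole data points \citep{NEN26,LNEN26}; the rank-$k$ result of \citet{LNEN26} assumes an eigengap of order at least $\sqrt d/(n\eps)$. For independent samples from sub-Gaussian or spiked models see \citet{LKJO22}, \citet{CXZ24} and \citet{DS26}. These assumptions are different from ours.

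The closest work is that of \citet{SS21} and \citet{Tsf24} on data near a $k$-dimensional subspace. Writing $\gamma^2=\sum_{j>k}\lambda_j/\lambda_k$, Tsfadia shows that for constant loss $\tilde O(k+\gamma k^2\sqrt d)$ points suffice and $\tilde\Omega(\gamma\sqrt{kd})$ are necessary, and leaves the gap open. Our upper bound closes it when $\gamma\ge k/\sqrt d$; see Section~\ref{sec:ex}. For mean estimation, \citet{DJYZZ24} obtain dimension-free bounds when the covariance is known, and \citet{GLSUZ26} show that this is impossible when it is not.

We use several known ideas. Privacy from Gaussian noise with data-dependent covariance appears in \citet{BBDS12} and in covariance-aware mean estimation \citep{BGSUZ21,BHS23,KDH23}. Improving a private preconditioner in rounds is due to \citet{KLSU19}. From randomized linear algebra we take the estimation of leverage scores by sketching \citep{SpSr11}, the fact that reweighting few points caps all leverage scores \citep{CLMMPS15}, the repeated halving of a ridge parameter \citep{KLMMS14}, and the Gaussian range finder \citep{HMT11}. We bound the privacy loss through its moments \citep{Aba16}, and combine estimates across scales in the spirit of \citet{Lep90}. The lower bound builds on fingerprinting \citep{BUV14,DSSUV15} in its score-function form \citep{CWZ23}; \citet{KMS22} and \citet{Nar23} apply fingerprinting to Gaussian covariance estimation.

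\section{Preliminaries}

A data set $\mc D$ consists of vectors $x_1,\dots,x_n\in\R^d$ with $\norm{x_i}\le1$, where $d\ge2$. Let $S=\sum_i x_ix_i^T$, let $A=S/n$ be the second moment matrix, and let $\lambda=(\lambda_1,\dots,\lambda_d)$ be the eigenvalues of $A$ in decreasing order. For a symmetric matrix $B$, the columns of $V_k(B)$ are its top $k$ eigenvectors. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. We write $\norm{\cdot}$, $\fro{\cdot}$ and $\norm{\cdot}_*$ for the operator, Frobenius and nuclear norms, and $\norm{B}_{(k)}=\sum_{j\le k}\sigma_j(B)$.

Following \citet{CSS13}, the utility of a $d\times k$ matrix $\hat V$ with orthonormal columns is the variance it captures. We measure its shortfall,
\[
\loss_k(\hat V)=\sum_{j\le k}\lambda_j-\tr(\hat V^TA\hat V).
\]
Since $|\tr(V^TBV)|\le\norm{B}_{(k)}$ for every such $V$, any symmetric $\hat A$ satisfies
\begin{equation}\label{eq:kyfan}
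\loss_k(V_k(\hat A))\le2\norm{\hat A-A}_{(k)}.
\end{equation}

\begin{definition}
An algorithm $\mc A$ is $(\eps,\delta)$-differentially private if
$\Pr(\mc A(\mc D)\in\mc S)\le e^\eps\Pr(\mc A(\mc D')\in\mc S)+\delta$
for all measurable $\mc S$ whenever $\mc D'$ is obtained from $\mc D$ by replacing one point.
\end{definition}

Throughout, $0<\eps\le1$ and $0<\delta<1$. Logarithms without a base are natural, and $c,C,C_0,C_1$ are positive absolute constants.

\begin{definition}
A \emph{profile} is a sequence $b_1\ge\dots\ge b_d\ge0$ with $b_j\le1/j$. The class $\mc C(b)$ consists of all data sets of $n$ points with $\lambda_j\le b_j$ for every $j$. For $h>0$ and $1\le j\le d$, set
\begin{align*}
D_j(h)&=\sum_{i:\,nb_i\ge h}\min\Big\{\frac{\sqrt j}{\eps},\frac{nb_i}{h}\Big\},\\
\phi_j(b)&=\frac1n\min\bigg\{\frac{\sqrt d}{\eps},\ \inf_{h>0}\Big(\frac{\sqrt{dh}}{\eps}+\frac{D_j(h)}{j}\Big)\bigg\},
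\qquad \psi_j(b)=\min\{b_j,\phi_j(b)\}.
\end{align*}
\end{definition}

The condition $b_j\le1/j$ is no restriction, since $\tr A\le1$. In particular $\lambda$ is itself a profile. The numbers $\phi_j$ and $\psi_j$ are nondecreasing in $b$ and nonincreasing in $j$, and $j\phi_j$ is nondecreasing in $j$. Informally, $h$ is the variance of the isotropic part of the noise, $\sqrt{dh}/\eps$ is what that noise costs in each component, and $D_j(h)$ is the number of points that must be given up in order to release $j$ components.

A \emph{standard Gaussian} matrix has independent $\mc N(0,1)$ entries. We use the following standard bounds; see \citet{DS01} for (b) and \citet[Section 10]{HMT11} for (c).

\begin{lemma}\label{lem:std}
Let $\Xi$ be a standard Gaussian $p\times q$ matrix.
\begin{enumerate}
\item[(a)] A $\chi^2_q$ variable lies in $[q/2,2q]$ except with probability $2e^{-q/16}$.
\item[(b)] If $p\le q$, all $p$ singular values of $\Xi$ are within $\sqrt p+u$ of $\sqrt q$ except with probability $2e^{-u^2/2}$.
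\item[(c)] For a fixed matrix $B$, $\norm{B\Xi}\le\fro B+2\sqrt q\norm B$ except with probability $e^{-q/2}$.
\end{enumerate}
\end{lemma}

\section{Algorithms and results}

\subsection{Input perturbation}

Input perturbation releases $\tilde S=S+\beta W$, where $W$ is a symmetric Gaussian matrix and $\beta$ is about $1/\eps$. Its error in operator norm is of order $\beta\sqrt d$. If $P$ is a projector of rank $r$ chosen independently of $W$, the noise in $P\tilde SP$ has norm of order only $\beta\sqrt r$. Our task is therefore to find privately, for each $r$, a subspace of dimension about $r$ outside which $S$ is as small as possible.

\subsection{Private sketching}

We obtain these subspaces from noisy products of $S$ with a Gaussian matrix. Let $\eta\in(0,1)$ be a failure probability, and set
\begin{gather*}
L=\Big\lceil C_0\log\frac{2nd}{\delta\eta}\Big\rceil,\qquad
\beta=\frac{30L^2}{\eps},\qquad
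l_*=\lceil\log_4d\rceil,\qquad t_*=\lceil\log_2d\rceil,\\
q_l=4^lL,\qquad \tau_l=\frac1{2^l\beta},\qquad \theta_l=105\cdot2^l\beta L.
\end{gather*}
Here $C_0$ is sufficiently large; in particular $L\ge100(1+\log_2d)$. For a symmetric matrix $B$, we obtain $\soft_\theta(B)$ by applying $x\mapsto\operatorname{sign}(x)\max\{|x|-\theta,0\}$ to its eigenvalues.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInput{Input}{inputs}
\SetKwInput{Output}{outputs}
\caption{Algorithm \alg. Each $\Xi$ is a fresh standard Gaussian matrix.}
\Input{data $x_1,\dots,x_n$ and parameters $\eps,\delta,\eta$}
\Output{a symmetric $d\times d$ matrix $\hat A$}
Draw a standard Gaussian $d\times q_{l_*}$ matrix $G$, and let $G_l$ be its first $q_l$ columns.\;
\For{$l=0,\dots,l_*-1$}{
 Set $w_i=1$ for all $i$.\;
 \For{$t=0,\dots,t_*$}{
  Set $S_{lt}=\sum_iw_ix_ix_i^T$, \ $H=2^{-t}I+\tau_lS_{lt}$, \ and $M=(I+H^{-1})^{-1}$.\;
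  Set $Y_{lt}=S_{lt}G_l+\beta\sqrt{q_l}\,M^{1/2}\Xi$, of size $d\times q_l$.\;
  Set $Z_{lt}=H^{-1/2}\Xi$, of size $d\times L$.\;
  Halve $w_i$ for every $i$ with $w_i\norm{Z_{lt}^Tx_i}^2>L$.\;
 }
 Let $P_l$ project onto the span of the columns of all $Y_{at}$ with $a\le l$ and $t\le t_*$.\;
}
Let $\tilde S$ be the symmetric part of $S+\beta\Xi$, and set $B_{l_*}=\tilde S$.\;
\For{$l=l_*-1,\dots,0$}{
 Set $\hat S_l=P_l\tilde SP_l$ and $B_l=\hat S_l+\soft_{3\theta_l}(B_{l+1}-\hat S_l)$.\;
}
Return $\hat A=\frac1n\soft_{3\theta_0}(B_0)$.\;
\end{algorithm}

We call $l$ the \emph{level}, a pair $(l,t)$ a \emph{round}, and $w_ix_i^TH^{-1}x_i$ the \emph{leverage} of the $i$-th point. The matrices $Y_{lt}$ and $Z_{lt}$ hide every point of bounded leverage. In turn $Z_{lt}$ estimates the leverages, which lets us keep them bounded in the next round. Given the matrices $Z_{lt}$, each weight depends only on its own data point, so the effect of replacing one point cannot spread through the weights of the others.

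The algorithm performs $O(\log^2d)$ rounds of matrix products and eigendecompositions. It runs in polynomial time in the usual model with exact real arithmetic and Gaussian sampling.

\subsection{Other approaches}

Algorithms that only compose ordinary Gaussian mechanisms satisfy concentrated differential privacy. By a packing argument they need $n\gtrsim\sqrt d$ even when all the points are equal \citep{BS16}. Sample-and-aggregate methods \citep{SS21,Tsf24} avoid this only when different subsamples give almost the same subspace, which they ensure through a very large multiplicative eigengap. Covariance-aware mean estimators \citep{BGSUZ21,BHS23,KDH23} test that very few points have large leverage, and otherwise halt. Data sets in $\mc C(b)$ need satisfy neither condition.

\subsection{Main results}

\begin{theorem}\label{thm:priv}
\alg\ is $(\eps,\delta)$-differentially private.
\end{theorem}

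The accuracy on each data set is governed by that data set's own spectrum.

\begin{theorem}[Utility of \alg]\label{thm:up}
For every data set, with probability at least $1-\eta$,
\[
\sigma_i(\hat A-A)\le CL^3\,\psi_{\lceil i/L\rceil}(\lambda)\qquad\text{for all }i.
\]
On this event, simultaneously for all $k$,
\[
\loss_k(V_k(\hat A))\le2\norm{\hat A-A}_{(k)}\le2CL^4\sum_{j\le k}\psi_j(\lambda).
\]
\end{theorem}

By the Davis--Kahan theorem, the sine of the largest principal angle between $V_k(\hat A)$ and $V_k(A)$ is then $O(L^3\psi_1(\lambda)/(\lambda_k-\lambda_{k+1}))$. Our next result shows that the bound on the loss cannot be much improved, even by an algorithm designed for one $k$ and one profile.

\begin{theorem}[Lower bound]\label{thm:low}
Let $b$ be a profile with $b_d>0$, let $T=\lceil C_1\log(2nd/b_d)\rceil$ with $C_1$ sufficiently large, and suppose that $k\le\min\{n,d/2\}$ and $\delta\le\eps/(nT^7)$. Let $\hat V$ be the $d\times k$ output of any $(\eps,\delta)$-differentially private algorithm. Then for every $j\le k$, with $p=\lceil j/T^5\rceil$,
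\begin{equation}\label{eq:low}
\sup_{\mc D\in\mc C(b)}\E\loss_k(\hat V)\ge c\min\{pb_p,\ jb_j,\ T^{-9}j\phi_j(b)\}\ge cT^{-9}j\psi_j(b).
\end{equation}
In particular the supremum is at least $cT^{-10}\sum_{j\le k}\psi_j(b)$.
\end{theorem}

Thus the minimax loss is $\sum_{j\le k}\psi_j(b)$, up to factors polynomial in $\log(nd/(\delta b_d))$. The same sequence determines the difficulty of estimating $A$.

\begin{corollary}[All unitarily invariant norms]\label{cor:norm}
Let $b$ and $\delta$ be as in Theorem~\ref{thm:low}. Let $\Psi$ be the $d\times d$ diagonal matrix with entries $\psi_j(b)$ for $j\le n$ and $0$ for $j>n$. For every unitarily invariant norm $\Phi$, the minimax value of $\E\,\Phi(\hat A-A)$ over $\mc C(b)$ among $(\eps,\delta)$-differentially private algorithms is $\Phi(\Psi)$, up to factors polynomial in $\log(nd/(\delta b_d))$.
\end{corollary}

\begin{corollary}[Sample complexity]\label{cor:ex}
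Let $k$, $\delta$ and $c$ be as in Theorem~\ref{thm:low}, with $n\eps\ge1$ and $0<\alpha<ckb_k$. Up to factors polynomial in $\log(nd/\delta)$, the number of points necessary and sufficient for expected loss $\alpha$ on $\mc C(b)$ is
\begin{enumerate}
\item[(a)] $\displaystyle\frac{\min\{m\sqrt k,\ k\sqrt d\}}{\alpha\eps}$, if $b_j=1/j$ for $j\le m$ and $b_j=(nd)^{-a}$ for $j>m$, where $m\ge k$ and $a\ge2$ is fixed;
\item[(b)] $\displaystyle\frac1\eps\min\bigg\{\Big(\frac{d\,k^{(a+3)/2}}{\alpha^{a+2}}\Big)^{1/(a+1)},\ \frac{k\sqrt d}{\alpha}\bigg\}$, if $b_j=j^{-a}$, where $a>1$ is fixed.
\end{enumerate}
\end{corollary}

The theorems are proved in Section~\ref{sec:an} and the corollaries in Section~\ref{sec:ex}.

\section{Analysis of \alg}\label{sec:an}

\subsection{Privacy guarantee}

We need the following calculation, which is proved in the Appendix.

\begin{lemma}\label{lem:moment}
Let $f$ and $f'$ be the densities of Gaussian $d\times q$ matrices with independent columns, with means $\mu$ and $\mu'$ and column covariances $J^{-1}$ and $J'^{-1}$. Suppose that $J^{-1/2}J'J^{-1/2}=I+\gamma uu^T$ for a unit vector $u$. If $\kappa\ge1$ and $|\kappa\gamma|\le1/2$, then
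\[
\log\E_f\big[(f/f')^\kappa\big]\le\kappa^2\Big(q\gamma^2+3\fro{J^{1/2}(\mu-\mu')}^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
The output is a function of the \emph{transcript}, which consists of $G$, all the pairs $(Y_{lt},Z_{lt})$, and $S+\beta\Xi$. Let $\mc D^0$ be $\mc D$ with one point, say $x_1$, replaced by $0$. We show that the transcripts under $\mc D$ and $\mc D^0$ satisfy the privacy inequality with parameters $(\eps/2,\delta/3)$, in both directions. Applying this twice proves the theorem, since $(1+e^{1/2})/3<1$.

A transcript determines the weights $w_i$ for $i\ne1$, and these are the same for both data sets. We also use it to define $w_1$ by the halving rule for the vector $x_1$, whichever data set produced it. In round $(l,t)$ put
\[
H_0=2^{-t}I+\tau_l\sum_{i\ne1}w_ix_ix_i^T,\qquad H_1=H_0+\tau_lw_1x_1x_1^T,\qquad \ell=w_1x_1^TH_0^{-1}x_1.
\]
The algorithm uses $H_0$ on $\mc D^0$ and $H_1$ on $\mc D$. Call the round \emph{good} if $\ell\le8$ and $\norm{G_l^Tx_1}^2\le2q_l$. This is determined by the transcript before the round.

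We first show that all rounds are likely to be good under either data set. When $t=0$ we have $\ell\le1$. From one round to the next $H_0$ decreases by at most a factor of two in the semidefinite order. Hence $\ell$ at most doubles, and it does not increase if $w_1$ is halved. Conditionally on the past, $w_1\norm{Z_{lt}^Tx_1}^2$ is a $\chi^2_L$ variable multiplied by $\ell$ (under $\mc D^0$) or by $\ell/(1+\tau_l\ell)$ (under $\mc D$). If $4<\ell\le8$, both multipliers exceed $2$, so $w_1$ is halved unless the $\chi^2_L$ variable is below $L/2$. Apart from these events the bound $\ell\le8$ persists. There are fewer than $L^2$ rounds, so by Lemma~\ref{lem:std}(a) all are good except with probability $4L^2e^{-L/16}$.

In a good round $H_0\preceq H_1\preceq(1+8\tau_l)H_0$, and therefore
\[
I+H_1^{-1}\preceq I+H_0^{-1}\preceq(1+8\tau_l)(I+H_1^{-1}).
\]
Both $H_1-H_0$ and $H_0^{-1}-H_1^{-1}$ have rank at most one. So Lemma~\ref{lem:moment} applies to $Z_{lt}$ and to $Y_{lt}$, in either direction, with $|\gamma|\le8\tau_l$ and $\kappa=L/\eps$. In both cases $q\gamma^2\le64L/\beta^2$. The mean of $Z_{lt}$ is zero. The means of $Y_{lt}$ differ by $w_1x_1x_1^TG_l$, so
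\[
\fro{J^{1/2}(\mu-\mu')}^2\le\frac{w_1^2\,x_1^T(I+H_0^{-1})x_1\,\norm{G_l^Tx_1}^2}{\beta^2q_l}\le\frac{18}{\beta^2}.
\]
Thus the conditional $\kappa$-th moment of the likelihood ratio of a good round is at most $\exp(200L\kappa^2/\beta^2)$. The same bound holds for $S+\beta\Xi$.

Let $\mc L$ be the log-likelihood ratio of the whole transcript. Conditioning successively gives
\[
\E\big[e^{\kappa\mc L}\,\mathbf 1(\text{all rounds are good})\big]\le\exp(200L^3\kappa^2/\beta^2)=e^{2L/9}.
\]
By Markov's inequality, $\Pr(\mc L>\eps/2)\le e^{2L/9-L/2}+4L^2e^{-L/16}\le\delta/3$, as required.
\end{proof}

\subsection{Upper bound on utility}

In this subsection $s_i=n\lambda_i$, and $D_j$ and $\psi_j$ are computed from the profile $\lambda$. We begin with a form of the range finder bound of \citet{HMT11}, also proved in the Appendix.

\begin{lemma}\label{lem:sketch}
Let $B$ be a fixed symmetric matrix, let $G$ be a standard Gaussian $d\times q$ matrix, and let $B'$ be $B$ with its $p\le q/16$ largest singular values set to zero. Except with probability $3e^{-q/32}$, every unit vector $u$ satisfies
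\[
\norm{Bu}\le\frac2{\sqrt q}\norm{G^TBu}+5\norm{B'}+\frac2{\sqrt q}\fro{B'}.
\]
\end{lemma}

The weights are independent of $G$. The projectors are independent of $\tilde S$, and $\rank P_l\le4^lL^2$; the same bound holds for $P_{l_*}:=I$. By Lemmas~\ref{lem:std} and~\ref{lem:sketch} and a union bound, with probability at least $1-\eta$ the following hold in every round and at every level.
\begin{enumerate}
\item[(E1)] $\norm{Z_{lt}^Tx_i}^2\le2L\,x_i^TH^{-1}x_i$ for all $i$.
\item[(E2)] The noise in $Y_{lt}$ satisfies $\norm{M^{1/2}\Xi}\le\sqrt{\tr M}+2\sqrt{q_l}$.
\item[(E3)] The conclusion of Lemma~\ref{lem:sketch} holds with $G_l$ and $p=4^l$, for $B=S_{lt}$ and, if $l+1<l_*$, for $B=S_{lt}-S_{l+1,t}$.
\item[(E4)] $\norm{P_l(\tilde S-S)P_l}\le3\cdot2^l\beta L$ for $0\le l\le l_*$.
\end{enumerate}
We assume (E1)--(E4) for the rest of the subsection. The first step is to show that few points lose weight.

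\begin{lemma}\label{lem:few}
If $2^{-t}\ge4h>0$, then $\displaystyle\tr(S-S_{lt})\le L\sum_{i:\,s_i\ge h}\min\{1/\tau_l,\,s_i/h\}$.
\end{lemma}

\begin{proof}
Consider a round $(l,t')$ with $t'<t$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S_{lt'}$, so that $\mu_a\le s_a$. Let $\Pi$ project onto the eigenvectors with $\mu_a<h$. Since $w_ix_ix_i^T\preceq S_{lt'}$, we have $w_i\norm{\Pi x_i}^2\le h$, and so $w_ix_i^T\Pi H^{-1}x_i\le1/4$. By (E1), a point that is halved has leverage above $1/2$. For such a point $w_ix_i^T(I-\Pi)H^{-1}x_i>1/4$. On the other hand,
\[
\sum_iw_ix_i^T(I-\Pi)H^{-1}x_i=\sum_{a:\,\mu_a\ge h}\frac{\mu_a}{2^{-t'}+\tau_l\mu_a}\le\sum_{a:\,s_a\ge h}\min\Big\{\frac1{\tau_l},\frac{s_a}h\Big\}.
\]
The number of points halved in the round is at most four times this sum. Finally, $\tr(S-S_{lt})$ is at most the number of points halved before round $t$, and $4t\le L$.
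\end{proof}

Low levels keep more of the data but give narrow sketches, while high levels give wide sketches of less of the data. The next lemma obtains the advantages of both by a telescoping sum. For $l<0$ we define $P_l=0$ and $\hat S_l=0$, and we put $\hat S_{l_*}=\tilde S$.

\begin{lemma}\label{lem:range}
If an integer $l<l_*$ satisfies $2^{l-1}>\eps n\psi_j$, then $\sigma_j(S(I-P_l))\le51\cdot2^l\beta L$.
\end{lemma}

\begin{proof}
Put $r=4^l$, so that $r<d$. If $s_j\le\sqrt r/\eps$ there is nothing to prove, so assume $s_j>\sqrt r/\eps$. Then $\psi_j$ is given by the infimum in its definition, and there is an $h$ with
\begin{equation}\label{eq:h}
4h<r/d<1,\qquad D_j(h)<j\sqrt r/\eps.
\end{equation}
For $i\le j$ we have $s_i>\sqrt{r/d}>h$ and $s_i/h>\sqrt r/\eps$, so $D_j(h)\ge j\min\{\sqrt j,\sqrt r\}/\eps$. Hence $j<r$, and in particular $l\ge1$. Each eigenvalue that is at least $h\sqrt j/\eps$ contributes $\sqrt j/\eps$ to $D_j(h)$, so there are fewer than $\sqrt{jr}<r$ of them:
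\begin{equation}\label{eq:tail}
s_{r+1}<h\sqrt j/\eps.
\end{equation}

Choose $t\in\{0,\dots,t_*\}$ with $r/d\le2^{-t}<2r/d$, and let $l_0=\lceil\log_4j\rceil\le l$. For $l_0\le a\le l$ write $S_a=S_{at}$. The ratio of $1/\tau_a$ to $\sqrt j/\eps$ is $2^a\beta\eps/\sqrt j\ge1$. So Lemma~\ref{lem:few} and \eqref{eq:h} give
\begin{equation}\label{eq:drop}
\norm{S-S_a}_*=\tr(S-S_a)\le2^a\beta L\sqrt{jr}.
\end{equation}
Since $2^{l_0}<2\sqrt j$, this implies $\sigma_j(S-S_{l_0})\le2\beta L\sqrt r$. It remains to show that $\norm{S_{l_0}u}\le49\beta L\sqrt r$ for every unit vector $u$ with $P_lu=0$.

In round $(a,t)$ the $i$-th eigenvalue of $M$ is at most $\min\{1,2^{-t}+\tau_as_i\}$. By \eqref{eq:tail},
\[
\tr M\le r+d(2^{-t}+h)\le4r.
\]
Since $u^TY_{at}=0$, event (E2) gives
\[
\norm{G_a^TS_au}\le\beta\sqrt{q_a}\,\nu_a,\qquad\text{where }\nu_a=2\sqrt r+2\sqrt{q_a}.
\]
Note that $\sum_{a=0}^l\nu_a\le2(l+1)\sqrt r+4\sqrt{Lr}\le L\sqrt r$.

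For $l_0\le a<l$ apply (E3) to $B=S_a-S_{a+1}$. The columns of $G_a$ are among those of $G_{a+1}$, so $\norm{G_a^TBu}\le\beta\sqrt{q_a}(\nu_a+2\nu_{a+1})$. Also $\norm{B'}\le\norm B_*/4^a$ and $\fro{B'}\le\norm B_*/2^a$, while $\norm B_*\le3\cdot2^a\beta L\sqrt{jr}$ by \eqref{eq:drop}. Hence
\[
\norm{(S_a-S_{a+1})u}\le2\beta(\nu_a+2\nu_{a+1})+21\cdot2^{-a}\beta L\sqrt{jr}.
\]
For $B=S_l$, \eqref{eq:h} and \eqref{eq:tail} give $\norm{B'}\le\sqrt r/\eps$ and $\fro{B'}/\sqrt{q_l}\le h\sqrt d/\eps\le\sqrt r/\eps$. So $\norm{S_lu}\le2\beta\nu_l+7\sqrt r/\eps$. Adding these bounds and using $2^{l_0}\ge\sqrt j$,
\[
\norm{S_{l_0}u}\le6\beta L\sqrt r+42\beta L\sqrt r+7\sqrt r/\eps\le49\beta L\sqrt r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Extend the recursion for $B_l$ to all $l<0$. Since $\soft_\theta\circ\soft_{\theta'}=\soft_{\theta+\theta'}$ and $\sum_{l<0}\theta_l=\theta_0$, we have $n\hat A=\lim_{l\to-\infty}B_l$. The recursion gives $\norm{B_l-B_{l+1}}\le3\theta_l$, so
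\begin{equation}\label{eq:drift}
\norm{n\hat A-B_l}\le3\theta_l\qquad\text{for all }l\le l_*.
\end{equation}

Fix $j$, and call $l\le l_*$ \emph{admissible} if $l=l_*$ or $2^{l-1}>\eps n\psi_j$. We have $S-P_lSP_l=S(I-P_l)+(I-P_l)SP_l$. By Lemma~\ref{lem:range} and (E4), for admissible $l$ we can therefore write
\[
\hat S_l-S=E_l+F_l,\qquad\rank E_l\le2(j-1),\qquad\norm{F_l}\le\theta_l.
\]
Let $\rho_l=\rank(B_l-\hat S_l)$, so that $\rho_{l_*}=0$. For $l<l_*$, $\rho_l$ is the number of singular values of $B_{l+1}-\hat S_l$ that exceed $3\theta_l$. If $l<l_*$ is admissible, so is $l+1$, and
\[
B_{l+1}-\hat S_l=\big(B_{l+1}-\hat S_{l+1}+E_{l+1}-E_l\big)+\big(F_{l+1}-F_l\big).
\]
The last bracket has norm at most $3\theta_l$, so $\rho_l\le\rho_{l+1}+4(j-1)$. For $l\le-2$ we also have $\rho_l\le\rho_{l+1}$, since thresholding does not increase rank. Thus $\rho_l\le4(l_*+1)(j-1)$ for every admissible $l$.

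Together with \eqref{eq:drift}, this writes $n\hat A-S$ as a matrix of rank at most $(4l_*+6)(j-1)\le L(j-1)$ plus a matrix of norm at most $4\theta_l$. If $\psi_j>0$, the smallest admissible $l$ has $2^l\le4\eps n\psi_j$, and so $4\theta_l\le CL^3n\psi_j$. If $\psi_j=0$, let $l\to-\infty$. In either case $\sigma_i(\hat A-A)\le CL^3\psi_j$ for all $i>L(j-1)$, which is the first claim. Summing over $i\le k$ and using \eqref{eq:kyfan} gives the second.
\end{proof}

\subsection{Lower bound on utility}

We now adopt the hypotheses of Theorem~\ref{thm:low}. Write $s_i=nb_i$, and let $\hat P=\hat V\hat V^T$ be the output projector. The notation of the algorithm is no longer in use. We first dispose of the case in which only about $1/\eps$ points per direction are involved.

\begin{lemma}\label{lem:base}
For $j\le k$, $\ \sup_{\mc C(b)}n\,\E\loss_k(\hat V)\ge\frac1{25}\,j\min\{s_j,1/\eps\}$.
\end{lemma}

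\begin{proof}
Take $j$ disjoint groups of $\lfloor d/j\rfloor\ge2d/(3j)$ coordinates. Let $u_i$ and $u_i'$ be independent uniformly random coordinate vectors from the $i$-th group. Let $g=\max\{1,\lfloor\min\{s_j,1/\eps\}\rfloor\}$ and $\omega=\min\{1,s_j\}$, so that $jg\le n$. The data consist of $g$ copies of each $\sqrt\omega\,u_i$, padded with zeros. They lie in $\mc C(b)$, and $n\loss_k=g\omega\sum_i\norm{(I-\hat P)u_i}^2$.

Exchanging $u_i$ and $u_i'$ changes at most $g\le1/\eps$ points. By group privacy and symmetry,
\[
\E\norm{(I-\hat P)u_i}^2\ge e^{-1}\,\E\norm{(I-\hat P)u_i'}^2-g\delta .
\]
The $u_i'$ are independent of $\hat P$, so $\sum_i\E\norm{\hat Pu_i'}^2\le k/\lfloor d/j\rfloor\le3j/4$. The claim follows from $g\delta\le1/100$ and $g\omega\ge\frac12\min\{s_j,1/\eps\}$.
\end{proof}

The main construction has positive integer parameters $p,m,N$ and a parameter $h>0$, which satisfy
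\begin{equation}\label{eq:par}
p\le\frac{4m}{T^3},\quad p+Tm\le\frac d{10},\quad \delta m\le\frac\eps T,\quad h\le\frac1T,\quad
N\eps\le\min\Big\{\frac{m\sqrt p}{T^3},\frac{p\sqrt{dh}}T\Big\}.
\end{equation}
Block $0$ consists of the first $p$ coordinates, and blocks $1,\dots,T$ consist of the next $m$ coordinates each. Let $\Lambda$ be diagonal, with value $v_0=1/p$ on block $0$, value $v_t=2^{-t}h/m$ on block $t\ge1$, and value $v_T$ on all remaining coordinates. Let $O$ be a Haar-distributed orthogonal matrix, let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors, and put $y_i=\Lambda^{1/2}\xi_i$.

For the next two lemmas, $\hat P$ is a rank-$k$ projector computed from $Oy_1,\dots,Oy_N$ by an algorithm that is $(\eps,\delta)$-differentially private for arbitrary points of $\R^d$. We put $P=O^T\hat PO$ and write $P_{st}$ for its blocks.

Fix consecutive blocks $s$ and $t=s+1$. For an index $a$ in block $t$ and an index $a'$ in block $s$, let $\Omega=e_ae_{a'}^T-e_{a'}e_a^T$, and let $\partial_{aa'}$ denote the derivative at $\theta=0$ along $P\mapsto e^{\theta\Omega}Pe^{-\theta\Omega}$. Thus $\partial_{aa'}P=\Omega P-P\Omega$. For a smooth matrix-valued function $F(P)$, with rows indexed by block $t$ and columns by block $s$, define $\dv F=\sum_{a,a'}\partial_{aa'}F_{aa'}$.

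\begin{lemma}[Fingerprinting]\label{lem:fp}
If $\fro{F(P)}\le B$ for all rank-$k$ projectors $P$, then
\[
\E\dv F(P)\le2N\eps B\sqrt{v_s/v_t}.
\]
\end{lemma}

\begin{proof}
Hold the data and the output fixed, and replace $O$ by $Oe^{-\theta\Omega}$. Then $P$ becomes $e^{\theta\Omega}Pe^{-\theta\Omega}$ and $y_i$ becomes $e^{\theta\Omega}y_i$. The log-density of the data given $O$ is $-\frac12\sum_iy_i^T\Lambda^{-1}y_i$ plus a constant. Its derivative at $\theta=0$ is $-\omega\sum_i\xi_{ia}\xi_{ia'}$, where $\omega=\sqrt{v_s/v_t}-\sqrt{v_t/v_s}\ge0$. Haar measure is invariant, so integration by parts in $O$ gives
\[
\E\dv F(P)=\omega\sum_{i=1}^N\E U_i,\qquad U_i=\sum_{a,a'}F_{aa'}(P)\,\xi_{ia}\xi_{ia'}.
\]
Define $U_i'$ in the same way, but using the output of the algorithm when the $i$-th point is replaced by $0$. That output and $O$ are independent of $\xi_i$, so $\E U_i'=0$ and $\E U_i'^2\le B^2$. The positive and negative parts of $U_i'$ therefore have the same mean, which is at most $B/2$.

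Condition on $O$ and the data. Both $|U_i|$ and $|U_i'|$ are then bounded by $B$ times the product of the norms of $\xi_i$ on the two blocks, and this bound has mean at most $Bm$. Applying the privacy inequality to the positive and negative parts and averaging,
\[
\E U_i\le(e^\eps-e^{-\eps})\frac B2+2\delta Bm\le2\eps B.\qedhere
\]
\end{proof}

\begin{lemma}[Ladder]\label{lem:ladder}
Under \eqref{eq:par}, $\E\tr P_{00}\le0.6\,p$.
\end{lemma}

\begin{proof}
For $1\le t\le T$ put $\pi_t=\E\tr P_{tt}/m$ and $\Gamma_t=P_{t0}^TP_{t0}$. Let $\zeta=Tm/d$ and
\[
\varrho(\Gamma)=\tr\big(\Gamma(\Gamma+\zeta I)^{-1}\big).
\]
Thus $\varrho(\Gamma_t)$ is a smoothed count of the directions in block $0$ whose images under $P$ have squared length above $\zeta$ in block $t$.

Block $T$ lies in an eigenspace of $\Lambda$ of dimension at least $0.9d$, and the law of $P$ is invariant under permutations of the coordinates of that eigenspace. Now $\tr P=k\le d/2$, and the first $p$ columns of $P$ have total squared length at most $p$. Therefore
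\begin{equation}\label{eq:floor}
\pi_T\le\frac59,\qquad\E\varrho(\Gamma_T)\le\frac{\E\tr\Gamma_T}{\zeta}\le\frac{mp}{0.9\,d\zeta}\le\frac{2p}T.
\end{equation}
We carry both bounds up to block $1$, and then pass to block $0$.

\emph{Step 1: the traces.} Let $1\le s<T$ and $t=s+1$, and take $F=P_{ts}$, so that $\fro F\le\sqrt m$. Since $\partial_{aa'}P_{aa'}=P_{a'a'}-P_{aa}$, we have $\dv F=m(\tr P_{ss}-\tr P_{tt})$. Lemma~\ref{lem:fp} gives $\pi_s-\pi_t\le3N\eps/m^{3/2}\le3/T^3$. Hence
\begin{equation}\label{eq:pi}
\pi_1\le\frac59+\frac3{T^2}.
\end{equation}

\emph{Step 2: the smoothed counts.} For the same $s$ and $t$, put
\[
J=(\Gamma_s+\Gamma_t+2\zeta I)^{-1/2},\qquad U_s=P_{s0}J,\qquad U_t=P_{t0}J,\qquad K=U_s^TU_s-U_t^TU_t.
\]
Then $U_s^TU_s+U_t^TU_t\preceq I$. Take $F=U_tKU_s^T$, so that $\fro F\le\sqrt p$. The derivative $\partial_{aa'}$ rotates one row of $P_{s0}$ with one row of $P_{t0}$, which leaves $J$ unchanged. Write $u_a$ and $u_{a'}$ for the corresponding rows of $U_t$ and $U_s$, as column vectors. Then
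\[
\partial_{aa'}u_a=u_{a'},\qquad\partial_{aa'}u_{a'}=-u_a,\qquad\partial_{aa'}K=-2(u_au_{a'}^T+u_{a'}u_a^T).
\]
Since $F_{aa'}=u_a^TKu_{a'}$, it follows that
\begin{align*}
\dv F&=\sum_{a,a'}\Big(u_{a'}^TKu_{a'}-u_a^TKu_a-2\norm{u_a}^2\norm{u_{a'}}^2-2\langle u_a,u_{a'}\rangle^2\Big)\\
&\ge m\fro K^2-4\fro{U_s}^2\fro{U_t}^2\ \ge\ m\fro K^2-p^2.
\end{align*}
By Lemma~\ref{lem:fp} and \eqref{eq:par}, $\E\fro K^2\le(p^2+3N\eps\sqrt p)/m\le7p/T^3$.

Next, $2J(\Gamma_s+\zeta I)J=I+K$ and $2J(\Gamma_t+\zeta I)J=I-K$. So $Q=2\zeta J^2$ satisfies $0\prec Q\preceq I\pm K$. In an eigenbasis of $K$, with eigenvalues $\kappa_i$, this gives $0<Q_{ii}\le1-|\kappa_i|$. Therefore
\[
\varrho(\Gamma_s)-\varrho(\Gamma_t)=\tr\Big(Q\big[(I-K)^{-1}-(I+K)^{-1}\big]\Big)=\sum_i\frac{2\kappa_iQ_{ii}}{1-\kappa_i^2}\le2\norm K_*\le2\sqrt p\,\fro K.
\]
Taking expectations, summing over $s$ and using \eqref{eq:floor},
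\begin{equation}\label{eq:rho}
\E\varrho(\Gamma_1)\le\frac{2p}T+2pT\sqrt{\frac7{T^3}}\le\frac{8p}{\sqrt T}.
\end{equation}

\emph{Step 3: the top block.} Now let $s=0$ and $t=1$. Write $V=P_{10}$ and $R=(\Gamma_1+\zeta I)^{-1}$, and take $F=\zeta VR$. Put $E=\zeta R$, $W=\sqrt\zeta\,VR$ and $\Pi=VRV^T$. Then $0\preceq E\preceq I$, $\norm W\le1/2$, $0\preceq\Pi\preceq I$ and $\rank\Pi\le p$. In particular $\fro F\le\sqrt{p\zeta}/2$. Since $v_0/v_1=2m/(ph)$, Lemma~\ref{lem:fp} and \eqref{eq:par} give
\begin{equation}\label{eq:top}
\E\dv F\le N\eps m\sqrt{\frac{2T}{dh}}\le mp\sqrt{\frac2T}.
\end{equation}

Let $\Theta$ be the $m\times p$ matrix whose only nonzero entry is a $1$ in position $(a,a')$, and let a dot denote $\partial_{aa'}$. Then
\[
\dot V=\Theta P_{00}-P_{11}\Theta,\qquad\dot F=(I-\Pi)\dot VE-W\dot V^TW.
\]
The divergence is the trace of the linear map $\Theta\mapsto\dot F$. A map $\Theta\mapsto X\Theta X'$ has trace $\tr X\tr X'$, and a map $\Theta\mapsto X\Theta^TX'$ has trace $\tr(X^TX')$. Hence
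\begin{align*}
\dv F&=\tr(I-\Pi)\tr(P_{00}E)-\tr\big((I-\Pi)P_{11}\big)\tr E-\tr(P_{00}W^TW)+\tr(W^TP_{11}W)\\
&\ge m\tr(P_{00}E)-p\tr P_{11}-2p^2.
\end{align*}
Moreover $\tr(P_{00}E)\ge\tr P_{00}-\tr(I-E)=\tr P_{00}-\varrho(\Gamma_1)$. Combining this with \eqref{eq:pi}, \eqref{eq:rho} and \eqref{eq:top},
\[
\frac{\E\tr P_{00}}p\le\frac59+\frac3{T^2}+\frac8{\sqrt T}+\frac{2p}m+\sqrt{\frac2T}\le0.6,
\]
because $C_1$, and hence $T$, is large.
\end{proof}

It remains to fit the ladder under the given profile.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $z=n\min\{b_j,T^{-9}\phi_j\}$, so that $z\le s_j$ and $jz\le n$. For the first inequality in \eqref{eq:low} we must show that $\sup n\,\E\loss_k\ge c\min\{jz,ps_p\}$. If $z<10^4/\eps$ this follows from Lemma~\ref{lem:base}, so assume $z\ge10^4/\eps$.

\emph{Parameters.} Let $h_0=(T^9\eps z)^2/(4d)$. Since $T^9z\le n\phi_j$, we have $h_0\le1/4$ and $D_j(h_0)\ge T^9jz/2$. Nonnegative numbers $a_1,\dots,a_d$ satisfy $\sum_ia_i\le(1+\log d)\max_iia_i$. Applying this to the terms of $D_j(h_0)$, we find an index $i\le d$ with
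\begin{equation}\label{eq:i}
s_i\ge h_0,\qquad i\ge T^8\eps z\sqrt j,\qquad is_i\ge h_0jz.
\end{equation}
If $i<j$, then \eqref{eq:i} also holds with $j$ in place of $i$, since $s_j\ge z\ge1$. If $i>T^8n$, it also holds with $T^8n$ in place of $i$, since $jz\le n$. So we may assume that $j\le i\le T^8n$. With $p=\lceil j/T^5\rceil$, set
\[
m=\lfloor i/T^2\rfloor,\qquad h=h_0/T^3,\qquad N=\lfloor\min\{jz,ps_p\}\rfloor.
\]
Since $i\ge T^8$, we have $m\ge i/(2T^2)$ and $p\le2i/T^5\le4m/T^3$, and also $p+Tm\le2i/T\le\min\{i,d/10\}$. Since $m\le T^6n$, we have $\delta m\le\eps/T$. Furthermore,
\[
N\eps\le\eps jz\le\frac{i\sqrt j}{T^8}\le\frac{2m\sqrt p}{T^{7/2}},\qquad
p\sqrt{dh}=\frac{pT^{15/2}\eps z}2\ge\frac{T^{5/2}}2N\eps.
\]
So \eqref{eq:par} holds. Using $s_p\ge z$ and \eqref{eq:i}, we also have
\begin{equation}\label{eq:fit}
10^4p\le N\le n,\qquad\frac Np\le s_p,\qquad h\Big(1+\frac Nm\Big)\le\frac{h_0}{T^3}+\frac{2h_0jz}{Ti}\le s_i.
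\end{equation}

\emph{The data.} Map a point $x\in\R^d$ to $x/\sqrt{1000}$ if $\norm x^2\le1000$, and to $0$ otherwise. Apply this map to $Oy_1,\dots,Oy_N$, append $n-N$ zeros, and run the given algorithm. The map acts on each point separately, so the composite algorithm is private and Lemma~\ref{lem:ladder} applies.

Let $Y=[y_1\cdots y_N]$, and let $\bar Y$ be $Y$ with the discarded columns set to zero. Then $1000\,O^TSO=\bar Y\bar Y^T\preceq YY^T$. Write $Y=Y_0+Y_1$, where $Y_0$ keeps the rows of block $0$, and let $Y_2$ keep only the rows after block $T$. The trace of $\Lambda$ outside block $0$ is at most $2h$. By Lemma~\ref{lem:std}(b,c) and Markov's inequality, with probability at least $0.9$ the $p$ nonzero squared singular values of $Y_0$ lie in $[N/(2p),2N/p]$, and
\[
\norm{Y_1}^2\le4h(1+N/m),\qquad\fro{Y_2}^2\le100Nd\,2^{-T}\le s_d.
\]
Call this event $\mc G$. On $\mc G$, by \eqref{eq:fit}, the first $p$ eigenvalues of $S$ are at most $s_p$, the next $Tm$ are at most $s_i$, and the rest are at most $s_d$. Since $p+Tm\le i$, the data set then lies in $\mc C(b)$.

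\emph{The loss.} Since $p\le k$, the optimal subspace captures at least as much variance as block $0$. Hence
\begin{align*}
1000\,n\loss_k&\ge\fro{(I-P)\bar Y}^2-\fro{Y_1}^2\\
&\ge\tfrac12\fro{(I-P)Y_0}^2-2\fro{Y_1}^2-\fro{Y-\bar Y}^2.
\end{align*}
On $\mc G$ the first term is at least $\frac N4(1-\tr P_{00}/p)$. By Lemma~\ref{lem:ladder}, $\E[\mathbf 1_{\mc G}(1-\tr P_{00}/p)]\ge0.3$. Also $\E\fro{Y_1}^2\le2Nh\le2N/T$, and $\E\fro{Y-\bar Y}^2\le N\,\E\norm{y_1}^4/1000\le0.012N$. Therefore
\[
1000\,n\,\E[\mathbf 1_{\mc G}\loss_k]\ge N(0.075-4/T-0.012)\ge N/20.
\]
The event $\mc G$ is independent of the algorithm's internal randomness, so some data set in $\mc C(b)$ has expected loss at least $cN/n$. This proves the first inequality in \eqref{eq:low}. The second holds because $pb_p\ge T^{-5}jb_j$. The last claim follows from $\sum_{j\le k}\psi_j\le T\max_{j\le k}j\psi_j$.
\end{proof}

\section{Consequences and examples}\label{sec:ex}

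To compare the two bounds we first put Theorem~\ref{thm:up} in terms of expectations. Replace $\hat A$ by $0$ whenever $\norm{\hat A}>2$. This does not increase any $\norm{\hat A-A}_{(k)}$, since $\norm A_*\le1$. Considering $h\le nb_1$ and $h>nb_1$ separately shows that $\psi_1(b)\ge\min\{b_1,1/n\}$. So with $\eta=b_d/(nd)$, the failure event contributes at most $3d\eta\le3\psi_1(b)$ to the expected nuclear norm of the error, and is negligible in every norm.

\subsection{Estimating the second moment matrix}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
On $\mc C(b)$ we have $\psi_j(\lambda)\le\Psi_{jj}$, because $\rank A\le n$. The upper bound follows from Theorem~\ref{thm:up} and the Fan dominance theorem: if $\norm B_{(k)}\le\norm{B'}_{(k)}$ for all $k$, then $\Phi(B)\le\Phi(B')$ \citep[Theorem IV.2.2]{Bha97}.

For the lower bound we may symmetrize the estimator. Let $I_k$ be a projector of rank $k$. Fan dominance gives $\Phi(B)\ge k^{-1}\norm B_{(k)}\Phi(I_k)$. By \eqref{eq:kyfan} and \eqref{eq:low}, the minimax risk is therefore at least $\frac c2T^{-9}\psi_k\Phi(I_k)$ for each $k\le\min\{n,d/2\}$. On the other hand $\Phi(\Psi)\le\sum_k\psi_k\Phi(I_k)$, where $k$ runs over the powers of two up to $\min\{n,d\}$. A term with $k>d/2$ is at most twice the preceding one, and there are at most $1+\log_2d$ terms.
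\end{proof}

\subsection{Scaling with the dimension}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In both cases $jb_j$ is nonincreasing for $j\le k$. Taking $j=k$ in \eqref{eq:low}, and using $j\phi_j\le k\phi_k$ in Theorem~\ref{thm:up}, we see that the minimax loss lies between $c\min\{kb_k,T^{-9}k\phi_k\}$ and $O(L^5k\phi_k)$. It remains to compute $k\phi_k$ and solve $k\phi_k=\alpha$ for $n$.

(a) Let $x=\min\{m\sqrt k,k\sqrt d\}/(n\eps)$. The choice $h=1/d$ shows that $k\phi_k\le2x$. Conversely, $h\ge1$ gives $\sqrt{dh}\ge\sqrt d$, while for $h<1$,
\[
D_k(h)\ge\sum_{i\le\min\{m,n\}}\min\Big\{\frac{\sqrt k}\eps,\frac ni\Big\}\ge\min\Big\{\frac{m\sqrt k}\eps,n\Big\}.
\]
So $k\phi_k\ge\min\{1,x\}$.

(b) With $\mu=(n\eps/(h\sqrt k))^{1/a}$ we have
\[
\min\{d,\lfloor\mu\rfloor\}\le\frac\eps{\sqrt k}D_k(h)\le\sum_{i\ge1}\min\{1,(\mu/i)^a\}\le\frac a{a-1}\,\mu.
\]
The quantities $\sqrt{dh}$ and $\mu/\sqrt k$ move in opposite directions as $h$ varies, and they are equal when $\mu=(n\eps d\sqrt k)^{1/(a+2)}\ge1$. Also $d/\sqrt k\ge\sqrt d$. So, up to constants depending on $a$,
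\[
k\phi_k\asymp\frac1{n\eps}\min\Big\{k\sqrt d,\ \sqrt k\,(n\eps d\sqrt k)^{1/(a+2)}\Big\}.\qedhere
\]
\end{proof}

The case $m=d$ of part (a) places no restriction on the data, and recovers the sample complexity $k\sqrt d/(\alpha\eps)$ of input perturbation.

\subsection{Data with a multiplicative eigengap}

Suppose, as in \citet{Tsf24}, that $\sum_{j>k}\lambda_j\le\gamma^2\lambda_k$. Since $\lambda_k\le1/k$, we have $D_j(h)\le k\sqrt j/\eps+n\gamma^2/(kh)$, and so for every $h>0$,
\[
\sum_{j\le k}\psi_j(\lambda)\le\frac{k\sqrt{dh}+2k^{3/2}}{n\eps}+\frac{(1+\log k)\gamma^2}{kh}.
\]
Take $h$ to be a large polylogarithmic multiple of $\gamma^2/k$. Theorem~\ref{thm:up} then shows that $\tilde O((k^{3/2}+\gamma\sqrt{kd})/\eps)$ points suffice for any fixed loss. This meets Tsfadia's lower bound $\tilde\Omega(\gamma\sqrt{kd})$ when $\gamma\ge k/\sqrt d$. For very small $\gamma$ his upper bound remains the better one.

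\section{Conclusion}

We have determined, up to logarithmic factors, how the sample complexity of approximately private PCA depends on the number of components and on the decay of the eigenvalues. The extrinsic dimension enters through isotropic noise whose variance $h$ the algorithm is free to choose. The price of a small $h$ is the number $D_j(h)$ of points that the rest of the data cannot hide. One release balances the two costs for all ranks and all profiles, without assumptions on how the data were generated.

Several questions remain. It would be useful to reduce the logarithmic factors, and to learn whether a version of the algorithm improves on input perturbation at realistic sizes; we have not run experiments. Our lower bound needs room for a ladder of eigenvalues, so the transition to exactly low rank data requires different arguments. Finally, one could ask for a characterization that also accounts for eigengaps and incoherence.

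\appendix
\section{Two Gaussian lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Subtract $\mu$, multiply by $J^{1/2}$, and rotate $u$ to a coordinate vector. The entries are then independent under both laws. Each is $\mc N(0,1)$ under $f$ and $\mc N(x,1/(1+g))$ under $f'$, where $g=\gamma$ for $q$ entries and $g=0$ for the others. The squares of the means $x$ add up to $\fro{J^{1/2}(\mu-\mu')}^2$. For one entry, a Gaussian integral shows that the logarithm of the $\kappa$-th moment is
\[
-\frac\kappa2\log(1+g)-\frac12\log(1-\kappa g)+\frac{\kappa(\kappa+1)(1+g)}{2(1-\kappa g)}\,x^2.
\]
Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, this is at most $\kappa^2(g^2+3x^2)$. Summing over the entries proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
By Lemma~\ref{lem:std}(b) with deviation $\sqrt q/4$, we have $\norm{G^Tv}\ge\frac12\sqrt q\norm v$ for all $v$ in the range of $B-B'$. By Lemma~\ref{lem:std}(c), $\norm{G^TB'}\le\fro{B'}+2\sqrt q\norm{B'}$. Both hold except with probability $3e^{-q/32}$. Then
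\[
\norm{Bu}\le\norm{(B-B')u}+\norm{B'}\le\frac2{\sqrt q}\big(\norm{G^TBu}+\norm{G^TB'}\big)+\norm{B'},
\]
which gives the claim.
\end{proof}

\end{document}
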